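# The exact resolution of corners in deblurring with upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a function $c$ from noisy values of $\int h(s,t)c(t)\,\mathrm dt$ when the only prior information is $a\leqslant c\leqslant b$. The true object is assumed to equal $b$ on a semialgebraic set and $a$ elsewhere. For a class of analytic kernels containing the Gaussian, sinc and Airy kernels, we find the exponent of the worst-case error as a function of position. At noise level $\delta$ the error is $\delta^{1+o(1)}$ away from the algebraic surfaces that carry the boundary. Near a transversal corner lying on only two of these surfaces, on length scales $\exp(-O(\sqrt{\log(1/\delta)}))$, the exponent falls from one to zero according to a semicircle law, which is the same for all these kernels and in all dimensions. For plane polygons the total error is $\exp(-(1+o(1))\sqrt{8\log(1/\delta)})$. For positive kernels of the class, observed on a bounded window, the simultaneous ABMART and ABEMML algorithms, started midway between the bounds, achieve these estimates without a stopping rule. With exact data their $L^1$ error for a plane polygon after $k$ steps is $\exp(-(2+o(1))\sqrt{\log k})$, and the semicircle law describes, in measure, the iterates themselves near a corner of the kind above.

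## 1. Introduction

In deblurring we are given noisy values of $Hc(s)=\int h(s,t)c(t)\,\mathrm dt$ and are asked for $c$. When $h$ is analytic the problem is severely ill-posed, and much depends on the prior information. In [1] Byrne introduced two algorithms, ABMART and ABEMML, that impose bounds $a\leqslant c\leqslant b$, and proved their convergence for the discretized problem. He reported that the speed and accuracy with which a small 'hot' or 'cold' spot is resolved seem to depend on its surroundings. His theorems leave open how much resolution the bounds provide, where they provide it, and how fast the algorithms deliver it. We study these questions for objects that attain the bounds, so that $c=b$ on a set $E$ and $c=a$ elsewhere.

Some such assumption is needed. If $H$ is compact and $c$ stays away from both bounds on a set of positive measure, we can add a rapid oscillation there with almost no change in the data.

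The case $E=\{f>0\}$, with $f$ a single polynomial, belongs to the theory of the Markov moment problem [2]. Finitely many moments then determine $c$, and stability has been studied by Lewis [3], Gamboa and Gassiat [4] and Putinar [5]. Rates for convex regularization and for iterative methods similarly rest on source conditions [6, 7]. For two-sided bounds one asks for a function $H^*v$ that is positive on $E$ and negative off it. No analytic function has this property when $E$ has a corner. Polygons can be recovered from moments if they are known in advance to be polygons [8], but that is much stronger information than bounds. Among plane convex bodies, the estimates of Kousholt and Schulte [9] give logarithmic stability.

Our results are expressed in terms of the tail of the semicircle distribution,

$$\theta(\rho)=\frac4\pi\int_\rho^1\sqrt{1-p^2}\,\mathrm dp=\frac2\pi\left(\arccos\rho-\rho\sqrt{1-\rho^2}\right)\qquad 0\leqslant\rho\leqslant1 \tag{1.1}$$

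with $\theta(\rho)=0$ for $\rho>1$. Under the hypotheses of theorem 3.1, the largest error that noise of size $\delta$ can conceal, on a spot at distances $r_1$ and $r_2$ from the two faces of a corner, is

$$\delta^{\theta(\rho)+o(1)}\qquad\text{where}\qquad\rho^2=\frac{\log r_1\,\log r_2}{2\log(1/\delta)}. \tag{1.2}$$

The angle of the corner and the width of the blur affect only the $o(1)$ term. Theorem 3.2 gives the total error for plane polygons, and theorem 6.1 gives the rates of the two algorithms.

Several ideas in the proofs come from other subjects. Polynomials with the sign pattern of a quadrant were built from Newman's rational approximants [10] by Beigel *et al* [11], and their degree was studied by Sherstov [12]. Recently Diakonikolas *et al* [13] obtained such polynomials with bounded hinge loss and degree $O(\log(1/\varepsilon))$, the sign being correct outside bands of width $\varepsilon$. Bun and Juvekar [14] proved a coefficient bound $\exp(O(n^2))$ for polynomials of degree $n$ that nearly have this sign pattern. These estimates, which have unspecified constants, already point to the scale $\sqrt{\log(1/\delta)}$. Our concern is the exact law on that scale.

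For the upper estimates we use Kasteleyn's double product for the dimer model [15], whose sign pattern is familiar from the work of Kenyon *et al* [16]. For the lower estimates we use an inequality of Passare and Rullgård for amoebas [17, 18]. The two meet in an explicit solution of a Monge–Ampère obstacle problem of the type studied by Savin [19].

We write $C$ and $\kappa$ for positive constants that may change from line to line, $|A|$ for Lebesgue measure, $z_\pm=\max(\pm z,0)$, and $\|\cdot\|$ for the $L^2$ norm.

## 2. From blurred data to moments

Let $\Omega=[-1,1]^d$, with $d\geqslant2$, and let $H$ be a bounded linear operator from real $L^2(\Omega)$ to real $L^2(S)$. The upper estimates need the first of the following conditions and the lower estimates need the second.

**(H1)** There is a positive continuous function $\psi$ on $\Omega$ such that, for each $0<\gamma<1$,

$$\left|\int_\Omega\psi(t)u(t)t^\nu\,\mathrm dt\right|\leqslant C_\gamma\,\nu!\,\|Hu\|^\gamma \tag{2.1}$$

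for all multi-indices $\nu$ and all $u$ with $|u|\leqslant1$.

**(H2)** Near a given point $t_0$, every function $H^*v$ extends holomorphically to a fixed complex neighbourhood, where it is bounded by $C\|v\|$.

We recall some facts about a polynomial $q$ of degree at most $n$, $n\geqslant1$. If $A$ is a subset of positive measure of a cube $K$, the Remez inequality [20] gives

$$\sup_K|q|\leqslant(4d|K|/|A|)^n\sup_A|q|. \tag{2.2}$$

Let $|q|_1$ be the sum of the moduli of the coefficients of $q$. Expansion in Chebyshev polynomials gives $|q|_1\leqslant C^n\sup_K|q|$. Since $|q|$ is at most twice its mean on at least half of $A$, we obtain

$$|q|_1\leqslant C^n\int_A|q| \tag{2.3}$$

for each fixed bounded $A$ of positive measure. For a fixed nonzero polynomial $f$, (2.2) also gives

$$|\{t\in\Omega:|f(t)|\leqslant\varepsilon\}|\leqslant C\varepsilon^\kappa. \tag{2.4}$$

**Proposition 2.1.** *Condition (H1) holds in each of the following cases:*

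*(a) $S=\mathbb R^d$ and $H$ is convolution with any nonzero $h$ in $L^1$ or $L^2$;*

*(b) $S$ is a cube and $h(s,t)$ is a Gaussian function of $|s-t|$;*

*(c) $S$ is a cube and $h(s,t)=2+\cos(s\cdot t)+\sin(s\cdot t)$.*

*Condition (H2) holds at every point in cases (b) and (c), and in case (a) if $\mathrm e^{\varepsilon|\cdot|}\hat h\in L^2$ for some $\varepsilon>0$.*

**Proof.** In each case there is an entire function

$$G(z)=\sum_\nu\frac{g_\nu z^\nu}{\nu!}\int\psi ut^\nu\,\mathrm dt\qquad 1\leqslant|g_\nu|\leqslant3$$

with $\int_A|G|\leqslant C\|Hu\|$ on a fixed bounded real set $A$ of positive measure. In (a) we take $G=\hat u$ and a set $A$ on which $|\hat h|$ is bounded below. In (b) we expand the square in the exponent, so that $\psi$ is a Gaussian and $G$ is the Laplace transform of $\psi u$. In (c) we take $G=Hu$.

On any fixed polydisc, $G$ differs from its Taylor polynomial of degree $n$ by at most $C^n/n!$. By (2.3), therefore, $|G|\leqslant C^n(\|Hu\|+1/n!)$ on the unit polydisc. For small $\|Hu\|$ we take $n=\lceil\varepsilon\log(1/\|Hu\|)\rceil$, with $\varepsilon$ small, and obtain $|G|\leqslant C_\gamma\|Hu\|^\gamma$. If $Hu=0$ we let $n\to\infty$. Cauchy's inequalities now give (2.1).

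Condition (H2) follows from the Cauchy–Schwarz inequality, applied in case (a) to the Fourier inversion formula. □

## 3. The resolution provided by the bounds

Let $a$ and $b$ be bounded measurable functions with $w=b-a$ bounded below by a positive constant. Let $c=b$ on $E$ and $c=a$ off $E$, and let $\sigma=1$ on $E$ and $\sigma=-1$ off $E$. The worst-case error on a set $D\subseteq\Omega$ is

$$\omega(\delta,D)=\sup\left\{\int_D|x-c|\ :\ a\leqslant x\leqslant b,\ \|Hx-Hc\|\leqslant\delta\right\}. \tag{3.1}$$

The competitors $x$ are arbitrary measurable functions between the bounds.

We assume throughout that $E$ is semialgebraic, so that

$$\sigma=B(\operatorname{sgn}f_1,\ldots,\operatorname{sgn}f_m) \tag{3.2}$$

almost everywhere, for some $B:\{\pm1\}^m\to\{\pm1\}$ and nonzero real polynomials $f_j$. We scale these so that $|f_j|\leqslant\frac12$ on $\Omega$.

An interior point $t_0$ of $\Omega$ is a *corner* if, near $t_0$, either $E$ or its complement agrees almost everywhere with $\{f>0,\ g>0\}$, where $f$ and $g$ are polynomials that vanish at $t_0$ and have independent gradients there. The corner is *simple* if (3.2) can be chosen with $f_1=f$, $f_2=g$ and $f_j(t_0)\neq0$ for $j\geqslant3$. For a convex polytope in the interior of $\Omega$, all relative interior points of faces of codimension two are simple corners.

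We put

$$R=\sqrt{2\log(1/\delta)}\qquad V(\xi,\eta)=\tfrac12\theta\big(\sqrt{\xi\eta}\,\big)\qquad\xi,\eta\geqslant0. \tag{3.3}$$

**Theorem 3.1.** *Assume (H1) and let $\delta\to0$.*

*(i) If $D$ is a compact set of positive measure on which no $f_j$ vanishes, then $\omega(\delta,D)=\delta^{1+o(1)}$.*

*(ii) Let $U$ be a sufficiently small neighbourhood of a simple corner $t_0$. Let $D_\delta\subseteq U$ be sets with $|D_\delta|\geqslant\mathrm e^{-CR}$ on which*

$$R^{-1}\left(\log\frac1{|f_1|},\ \log\frac1{|f_2|}\right)\longrightarrow(\xi,\eta)\in[0,\infty)^2$$

*uniformly. Then*

$$\omega(\delta,D_\delta)\leqslant\delta^{\theta(\sqrt{\xi\eta})+o(1)} \tag{3.4}$$

*and equality holds if (H2) holds at $t_0$.*

For $d=2$ we call $E$ a *curvilinear polygon* if every point of $\Omega$ either is a corner, not necessarily simple, or has a neighbourhood in which $\sigma=\operatorname{sgn}f$ almost everywhere for some polynomial $f$. Every polygon without self-intersections in the interior of $\Omega$, convex or not, is of this type.

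**Theorem 3.2.** *Assume (H1) and let $E$ be a curvilinear polygon. Then*

$$\omega(\delta,\Omega)\leqslant\exp\left(-(1+o(1))\sqrt{8\log(1/\delta)}\right) \tag{3.5}$$

*and equality holds if $E$ has a corner at which (H2) holds.*

## 4. Proof of the upper estimates

Let $x$ be a competitor in (3.1) and let $u=c-x$. The bounds give $u=\sigma|u|$, so a test function with the sign of $\sigma$ controls $|u|$. Since $\delta=\mathrm e^{-R^2/2}$, it follows from (2.1) and (2.3) that

$$\left|\int\psi uq\right|\leqslant\delta^{1-o(1)}\sup_\Omega|q|\qquad\text{if }\deg q=O(R^{3/2}). \tag{4.1}$$

All estimates in this section are uniform in $x$.

Call a family of functions $\Theta=\Theta_R:[-1,1]^l\to[0,1]$ *admissible* if, for every $\chi:\{\pm1\}^l\to\{\pm1\}$, there are real polynomials $P_\chi$ of degree $O(R)$ such that

$$|P_\chi(z)|\leqslant\mathrm e^{CR}(\Theta(z)+\delta)\qquad\chi(\operatorname{sgn}z)P_\chi(z)\geqslant\Theta(z)-\mathrm e^{CR}\delta \tag{4.2}$$

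whenever no coordinate of $z$ is zero. For $l=0$ the constant $\Theta=1$ is admissible.

**Proposition 4.1.** *If $\Theta$ is admissible and $l\leqslant m$, there is an integer $n=O(R^{3/2})$ such that*

$$\int|u|\,\Theta(f_1,\ldots,f_l)\prod_{j>l}f_j^{2n}\leqslant\delta^{1-o(1)}.$$

**Proof.** With $C\geqslant1$ as in (4.2) and $J=\lceil\sqrt R\rceil$, consider the Newman-type polynomial

$$\Lambda(z)=z^{2\lceil R^{3/2}\rceil}\prod_{i=1}^J(z+\mathrm e^{-i})^{2\lceil2CR\rceil}$$

and let $2n$ be its degree. For $0\leqslant z\leqslant\frac12$ we have $z^{2n}\leqslant\Lambda(z)\leqslant1$ and $0\leqslant\Lambda(-z)\leqslant\Lambda(z)$. If $z\leqslant\mathrm e^{-J}$ then $\Lambda(-z)\leqslant\delta$. Otherwise $|\log z+i|\leqslant1$ for some $1\leqslant i\leqslant J$, so that $|z-\mathrm e^{-i}|\leqslant\frac12(z+\mathrm e^{-i})$. In either case

$$\Lambda(-z)\leqslant\mathrm e^{-2CR}\Lambda(z)+\delta. \tag{4.3}$$

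For each choice of signs $\epsilon=(\epsilon_j)_{j>l}$ let $\chi_\epsilon=B(\,\cdot\,,\epsilon)$, and put

$$q=\sum_\epsilon P_{\chi_\epsilon}(f_1,\ldots,f_l)\prod_{j>l}\Lambda(\epsilon_jf_j)\qquad W=\prod_{j>l}\Lambda(|f_j|).$$

At almost every point, exactly one term has $\epsilon_j=\operatorname{sgn}f_j$ for all $j>l$. Applying (4.3) to the other terms we find, for large $R$,

$$\sigma q\geqslant W(\Theta-\mathrm e^{CR}\delta)-2^m\mathrm e^{CR}(\Theta+\delta)(\mathrm e^{-2CR}W+\delta)\geqslant\tfrac12W\Theta-\mathrm e^{O(R)}\delta.$$

We multiply by $\psi|u|$, integrate and use (4.1), noting that $|q|\leqslant\mathrm e^{O(R)}$ on $\Omega$. □

We next construct an admissible function of two variables. Let $\sigma_0(X,Y)=1$ if $X>0$ and $Y>0$, and $\sigma_0=-1$ otherwise. For $0<r<1$ and odd $n$ define

$$\Pi(X,Y)=\prod_{\lambda^n=X}\ \prod_{\mu^n=Y}(r-\lambda-\mu+r\lambda\mu)=\prod_{\lambda^n=X}\left[(r-\lambda)^n-Y(1-r\lambda)^n\right]. \tag{4.4}$$

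This is a real symmetric polynomial of degree $n$ in each variable.

**Proposition 4.2.** *We have $|\Pi|\leqslant4^n$ when $|X|=|Y|=1$. For real $X$, $Y$ with $0<|X|,|Y|\leqslant r^n$ we have*

$$-\sigma_0\Pi\geqslant|\Pi|-2r^{n^2}. \tag{4.5}$$

**Proof.** If $|\lambda|=1$ then $|r-\lambda|=|1-r\lambda|$. The second product in (4.4) is then at most $2^n|1-r^nX|^n\leqslant4^n$ in modulus.

For real nonzero $X$ and $Y$ there is just one real pair of roots $(\lambda_0,\mu_0)$, and the other factors of the first product occur in conjugate pairs. So $\Pi$ is a non-negative multiple of

$$L=r-\lambda_0-\mu_0+r\lambda_0\mu_0=(r-\mu_0)-\lambda_0(1-r\mu_0).$$

Since $|\lambda_0|,|\mu_0|\leqslant r$, we have $L>0$ if $\lambda_0<0$ and, by symmetry, if $\mu_0<0$. It remains to show that $\Pi\leqslant r^{n^2}$ when $\lambda_0$, $\mu_0$ and $L$ are all positive. Write

$$\frac{r-\lambda-\mu+r\lambda\mu}{r}=\Big(1-\frac\lambda r\Big)\Big(1-\frac\mu r\Big)\left(1-\frac{(r^{-2}-1)\lambda\mu}{(1-\lambda/r)(1-\mu/r)}\right).$$

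The assumption $L>0$ forces $\lambda_0,\mu_0<r$, and all three factors lie in $(0,1)$ at $(\lambda_0,\mu_0)$. The negative logarithm of this expression is therefore a power series with non-negative coefficients, absolutely convergent for $|\lambda|=\lambda_0$, $|\mu|=\mu_0$. Summing over the roots retains only the terms in which both exponents are divisible by $n$, and these are non-negative. Hence $-\log(\Pi/r^{n^2})\geqslant0$. □

**Proposition 4.3.** *For any $\varepsilon>0$ and $T>0$ there is an admissible $\Theta$ such that, for large $R$,*

$$\Theta(\pm\mathrm e^{-R\xi},\pm\mathrm e^{-R\eta})\geqslant\delta^{1-2V(\xi,\eta)+2\varepsilon}\qquad0\leqslant\xi,\eta\leqslant T. \tag{4.6}$$

**Proof.** Let $\tau>0$ be a small constant, to be chosen. Let $r=\mathrm e^{-\tau^2/2}$ and let $n$ be the least odd integer with $n\tau\geqslant R$. Then $r^{n^2}\leqslant\delta$. Put

$$Q(X,Y)=\Pi(r^nX,r^nY)=\sum q_{ij}X^iY^j\qquad Q^\sharp(X,Y)=\sum|q_{ij}||X|^i|Y|^j.$$

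By proposition 4.2, $Q^\sharp\leqslant(n+1)^24^n\leqslant16^n$ on $[-1,1]^2$. With $k=\lceil\varepsilon R/(16T)\rceil$ we define

$$\Theta=16^{-n}(XY)^{2k+2}Q^\sharp.$$

*Admissibility.* For $\chi=\sigma_0$ we take

$$P_\chi=-C^n16^{-n}(XY)^{2k+2}\int_{1/2}^1\!\int_{1/2}^1Q(pX,p'Y)\,\mathrm dp\,\mathrm dp'.$$

The moduli of the coefficients of $(p,p')\mapsto Q(pX,p'Y)$ sum to $Q^\sharp(X,Y)$. So (4.2) follows from (4.5) and (2.3), if $C$ is large enough. Reflections and a change of sign give eight of the sixteen functions $\chi$.

The other eight are $\pm1$, $\pm\operatorname{sgn}X$, $\pm\operatorname{sgn}Y$ and $\pm\operatorname{sgn}XY$. For these we start from $\pm16^{-n}(XY)^{2k}\sum|q_{ij}|X^iY^j$ and raise each exponent by at most one, to give it the required parity. Then $\Theta\leqslant\chi P_\chi\leqslant\Theta/(XY)^2$. If $(XY)^{2k}\geqslant\delta$ then $(XY)^{-2}\leqslant\mathrm e^{O(R)}$, and otherwise $|P_\chi|\leqslant\delta$. This proves (4.2).

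*The size of $\Theta$.* For fixed $\xi,\eta>0$ let $m_\tau(\xi,\eta)$ be the mean of $\log|r-\lambda-\mu+r\lambda\mu|$ over the torus $|\lambda|=\mathrm e^{-\tau\xi}$, $|\mu|=\mathrm e^{-\tau\eta}$. Write $\lambda=\mathrm e^{-\tau\zeta}$ with $\zeta=\xi+\mathrm ip$. For $\tau<2\xi$, Jensen's formula in $\mu$ and then in $\lambda$ gives

$$m_\tau=\log r+\frac\tau{2\pi}\int_{-\pi/\tau}^{\pi/\tau}\left(\log\left|\frac{1-r\lambda}{r-\lambda}\right|-\tau\eta\right)_+\mathrm dp.$$

For fixed $\zeta$ and $\tau\to0$ we have

$$\frac{1-r\lambda}{r-\lambda}=\frac{\sinh(\tau\zeta/2+\tau^2/4)}{\sinh(\tau\zeta/2-\tau^2/4)}=\exp\left(\frac\tau\zeta+o(\tau)\right).$$

By Fatou's lemma, therefore,

$$\liminf_{\tau\to0}\frac{m_\tau}{\tau^2}\geqslant-\frac12+\frac1{2\pi}\int_{-\infty}^{\infty}\left(\frac\xi{\xi^2+p^2}-\eta\right)_+\mathrm dp=-\frac12+V(\xi,\eta). \tag{4.7}$$

Choose a finite set of points such that each $(\xi,\eta)\in[0,T]^2$ is exceeded in both coordinates, by a fixed margin, by one of them, $(\xi',\eta')$, with $V(\xi',\eta')\geqslant V(\xi,\eta)-\varepsilon/4$. Fix $\tau$ smaller than this margin and such that $\tau^{-2}m_\tau\geqslant V-\frac12-\varepsilon/4$ on the finite set. The maximum of $\log|\Pi|$ on a torus is at least its mean, so

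$$\log Q^\sharp(\mathrm e^{-R\xi},\mathrm e^{-R\eta})\geqslant n^2m_\tau(\xi',\eta')\geqslant R^2\left(V(\xi,\eta)-\tfrac12-\tfrac\varepsilon2\right)-O(R).$$

The remaining factor of $\Theta$ is at least $\exp(-\varepsilon R^2/4-O(R))$, and (4.6) follows. □

*The local error.* Proposition 4.1 with $l=0$ gives the upper estimate in theorem 3.1(i). The competitor $x=c-\kappa\delta\sigma1_D$ gives the lower one.

At a simple corner, choose $U$ so that $f_3,\ldots,f_m$ are bounded away from zero on it. Propositions 4.1 and 4.3, with $\varepsilon$ arbitrary, give

$$\omega\big(\delta,\ U\cap\{|f_1|\geqslant\mathrm e^{-R\xi},\ |f_2|\geqslant\mathrm e^{-R\eta}\}\big)\leqslant\delta^{2V(\xi,\eta)-o(1)}. \tag{4.8}$$

Since $V$ is continuous, (3.4) follows.

*The total error.* Let $E$ be a curvilinear polygon and fix $0<L<2$. By compactness, (3.5) will follow if each $t_0\in\Omega$ has a fixed neighbourhood on which $\int|u|=O(R\mathrm e^{-LR})$.

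Suppose first that $\sigma=\operatorname{sgn}f$ on a disc about $t_0$. Apply (4.1) to $f(t)(1-|t-t_0|^2/8)^n$, with $n=\lceil R^{3/2}\rceil$. The second factor is smaller outside the disc, by a factor $\mathrm e^{-\kappa n}$, than anywhere on the concentric disc of half the radius. On that smaller disc we get $\int|u||f|\leqslant C\mathrm e^{-\kappa n}$, and then (2.4) gives $\int|u|\leqslant C\exp(-\kappa R^{3/2})$.

Now let $t_0$ be a corner, described on a small open disc $U$ by $f$ and $g$, with $|f|,|g|\leqslant1$ on $\Omega$. We may take the $f_j$ in (3.2) to be irreducible and pairwise non-proportional. Put

$$F=\prod_jf_j^2\qquad G=\sum_i\prod_{j\neq i}f_j^2.$$

The polynomial $G$ vanishes only where two of the $f_j$ vanish, which is a finite set.

For $k=\lceil\varepsilon R\rceil$ the function $X^{2k}$ of one variable is admissible, with polynomials $\pm X^{2k}$ and $\pm X^{2k-1}$. We apply proposition 4.1 with each $f_i$ in turn as the distinguished polynomial, and add. This gives

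$$\int|u|F^kG^n\leqslant\delta^{1-o(1)}\qquad n=O(R^{3/2}). \tag{4.9}$$

Let $\Gamma$ be a small multiple of a high power of $\prod_z|t-z|^2$, where $z$ runs over the zeros of $G$ other than $t_0$. By the Łojasiewicz inequality [21] we can arrange that $\Gamma\leqslant G$ on $\Omega\setminus U$, while $0\leqslant\Gamma\leqslant1$ on $\Omega$ and $\Gamma(t_0)>0$.

Take $\Theta$ from proposition 4.3 with $T=2$, and apply (4.1) to $P_{\sigma_0}(f,g)F^k\Gamma^n$. The contribution of $\Omega\setminus U$ is controlled by (4.9), so (4.2) gives

$$\int_U|u|\,\Theta(f,g)F^k\Gamma^n\leqslant\delta^{1-o(1)}.$$

On a smaller fixed disc, $\Gamma^n\geqslant\delta^{o(1)}$. By (2.4), $F\geqslant\mathrm e^{-C_0R}$ outside a set of measure $\mathrm e^{-3R}$, with $C_0$ independent of $\varepsilon$. Also $|fg|\geqslant\mathrm e^{-LR}$ outside a subset of the disc of measure $O(R\mathrm e^{-LR})$. On the rest of the disc we have $\sqrt{\xi\eta}\leqslant L/2$ in (4.6), so the integral of $|u|$ there is at most

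$$\delta^{\theta(L/2)-(2+2C_0)\varepsilon-o(1)}.$$

For small $\varepsilon$ this is negligible. Since $2R=\sqrt{8\log(1/\delta)}$, we have proved (3.5).

## 5. Proof of the lower estimates

The *amoeba* of a nonzero polynomial $q(X,Y)$ is the set of $(p_1,p_2)$ for which $q$ has a zero on the torus $|X|=\mathrm e^{p_1}$, $|Y|=\mathrm e^{p_2}$. The *Ronkin function* of $q$ is the mean of $\log|q|$ on that torus. We use three facts.

(F1) The Ronkin function is convex. Near almost every point of the amoeba it is smooth, with Hessian determinant at least $\pi^{-2}$. This is due to Passare and Rullgård [17]; see lemma 2 and corollary 2 of [18].

(F2) If $q$ has degree at most $n$, the maximum of $\log|q|$ on a torus exceeds its mean by at most $n\log4$ (Mahler [22]).

(F3) If $q$ is real and has the sign of $\sigma_0$ at all four real points of a torus, then it has a zero on that torus. Indeed, if not, the number of zeros of $q(\cdot,Y)$ in $|X|<\mathrm e^{p_1}$ is constant on $|Y|=\mathrm e^{p_2}$. For both real values of $Y$, its parity determines the sign of $q(\mathrm e^{p_1},Y)q(-\mathrm e^{p_1},Y)$. The product of the four values is then positive, whereas for $\sigma_0$ it is negative.

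Consider a sequence $R\to\infty$ and functions $\Phi=\Phi_R$, holomorphic in the unit bidisc and real at real points, such that

$$|\Phi|\leqslant\mathrm e^{R^2/2}\qquad\int_{(-1,1)^2}(\sigma_0\Phi)_-\leqslant\mathrm e^{CR}. \tag{5.1}$$

For $\xi,\eta>0$ let

$$N_R(\xi,\eta)=\max\left\{-\tfrac12,\ R^{-2}\log\max_{|X|=\mathrm e^{-R\xi},\ |Y|=\mathrm e^{-R\eta}}|\Phi|\right\}.$$

These functions are convex, by Hadamard's three-circles theorem, and take values in $[-\frac12,\frac12]$. We pass to a subsequence along which they converge locally uniformly to a convex function $N$.

With $(\xi,\eta)$ we associate the four points $(\pm\mathrm e^{-R\xi},\pm\mathrm e^{-R\eta})$. The area element is

$$\mathrm dX\,\mathrm dY=R^2\mathrm e^{-R(\xi+\eta)}\,\mathrm d\xi\,\mathrm d\eta. \tag{5.2}$$

Call an open subset $O$ of the open quadrant *resolved* if, on each compact subset of $O$, we have $\sigma_0\Phi\geqslant1$ at all four points, except for a set of $(\xi,\eta)$ whose measure tends to zero.

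**Proposition 5.1.** *(a) We have $N\leqslant V$.*

*(b) No resolved set meets $\{\xi\eta>1\}$.*

*(c) If $\{\xi\eta<1\}$ is resolved, then $R^{-2}\log|\Phi(\pm\mathrm e^{-R\xi},\pm\mathrm e^{-R\eta})|\to V(\xi,\eta)$ in measure on its compact subsets.*

**Proof.** *Reduction to polynomials.* Let $K$ be a compact subset of $\{N>-\frac12\}$, lying in $\{\xi,\eta>\varepsilon\}$. Let $q$ be the Taylor polynomial of $\Phi$ of degree $n=\lceil2R/\varepsilon\rceil$. For large $R$, Cauchy's inequalities give $|\Phi-q|\leqslant\mathrm e^{-R^2}$ when $|X|,|Y|\leqslant\mathrm e^{-\varepsilon R}$. Let $\tilde N_R(\xi,\eta)$ be $R^{-2}$ times the Ronkin function of $q$ at $(-R\xi,-R\eta)$. This rescaling preserves the Hessian, and by (F2) we have $\tilde N_R\to N$ uniformly near $K$.

Cover $K$ by grid squares of side $1/R$. For each choice of signs, a square corresponds to $[1/\mathrm e,1]^2$ after $X$ and $Y$ are rescaled. By (2.2) and (2.3), outside a fraction $O(1/R)$ of the square, $|q|$ is at least $(CR)^{-n}$ times its maximum on the torus belonging to the lower left vertex. As $n\log R=o(R^2)$, it follows that

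$$R^{-2}\log|\Phi(\pm\mathrm e^{-R\xi},\pm\mathrm e^{-R\eta})|\to N\qquad\text{in measure on }K. \tag{5.3}$$

By (5.1) and (5.2), the part of $K$ on which $\sigma_0\Phi\leqslant-\mathrm e^{\kappa R^2}$ at one of the four points has measure tending to zero. Together with (5.3), this shows that $\{N>0\}$ is resolved.

*The differential inequality.* Let $O$ be any resolved set. Then $N\geqslant0$ on $O$. By (F3), the rescaled amoeba of $q$ covers any given compact subset of $O$, apart from a set of measure $o(1)$. Let $A$ be a constant positive definite matrix with $\det A=1$. By (F1) and the arithmetic–geometric mean inequality, the non-negative measure $\operatorname{tr}(A\nabla^2\tilde N_R)$ is at least $2/\pi$ times Lebesgue measure on that amoeba. In the limit, $\operatorname{tr}(A\nabla^2N)\geqslant2/\pi$ on $O$ in the sense of distributions. This inequality is preserved by mollification. Taking the infimum over $A$, we find that sufficiently fine mollifications $N^*$ of $N$ satisfy

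$$\det\nabla^2N^*\geqslant\pi^{-2} \tag{5.4}$$

on any given compact subset of $O$.

*Comparison.* Write $V=\phi(\rho)$, with $\phi=\theta/2$ and $\rho=\sqrt{\xi\eta}$. Since $\phi$ is convex and non-increasing and $\rho$ is concave, $V$ is convex. It is $C^1$ in the open quadrant, equals $\frac12$ on the axes and vanishes for $\rho\geqslant1$. For $0<\rho<1$ differentiation gives

$$\det\nabla^2V=-\frac{\phi'\phi''}{4\rho}=\pi^{-2}.$$

We now use the classical comparison argument for the Monge–Ampère equation. If (a) fails then, for some small $\varepsilon$, the function $N$ exceeds $V_\varepsilon=(1-\varepsilon)V+\varepsilon(1+\xi+\eta)$ somewhere. The set $\{V_\varepsilon\leqslant\frac12\}$ is a compact subset of the open quadrant. For a fine mollification, the open set $O'=\{N^*>V_\varepsilon\}$ is nonempty and lies in $\{V_\varepsilon\leqslant\frac12\}\cap\{N\geqslant\varepsilon/2\}$, where (5.4) holds.

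A tangent plane to $N^*$ at a point of $O'$ lies above $V_\varepsilon$ at that point, and not above it on $\partial O'$. It can therefore be lowered until it touches $V_\varepsilon$ from below at a point of $O'$. So $\nabla N^*(O')\subseteq\nabla V_\varepsilon(O')$. Since $\nabla N^*$ is injective on $O'$ and $\nabla V_\varepsilon$ is constant on $\{\xi\eta\geqslant1\}$, we get

$$\pi^{-2}|O'|\leqslant|\nabla N^*(O')|\leqslant|\nabla V_\varepsilon(O')|\leqslant(1-\varepsilon)^2\pi^{-2}|O'|.$$

This contradiction proves (a).

On the intersection of a resolved set with $\{\xi\eta>1\}$ we would have $0\leqslant N\leqslant V=0$, contrary to (5.4). This proves (b).

*The case of equality.* For (c) we parametrize $\{\xi\eta<1\}$ by

$$\xi=\mathrm e^p\cos\varphi\qquad\eta=\mathrm e^{-p}\cos\varphi\qquad p\in\mathbb R,\quad0<\varphi<\pi/2.$$

Both coordinates are harmonic in $(p,\varphi)$, the Jacobian matrix $J$ has $|\det J|=\sin2\varphi$, and $V=(\varphi-\frac12\sin2\varphi)/\pi$. By (5.4),

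$$(\partial_p^2+\partial_\varphi^2)N^*=\operatorname{tr}(J^T\nabla^2N^*J)\geqslant\frac2\pi\sin2\varphi=(\partial_p^2+\partial_\varphi^2)V.$$

Hence $V-N$ is superharmonic in the strip, and $0\leqslant V-N\leqslant V=O(\varphi^3)$. By the minimum principle and Hopf's lemma, a non-negative superharmonic function in the strip is either identically zero or at least $\kappa\varphi$ at $(0,\varphi)$ for small $\varphi$. So $N=V$ on $\{\xi\eta<1\}$, and (5.3) gives (c). □

**Corollary 5.1.** *If (5.1) holds then $|\{\sigma_0\Phi<1\}|\geqslant\mathrm e^{-(2+o(1))R}$.*

**Proof.** If this measure is at most $\mathrm e^{-LR}$ along a subsequence, then the triangle $\xi+\eta<L$ is resolved, by (5.2). For $L>2$ this contradicts (b). □

We return to (3.1). The set $\{u:0\leqslant\sigma u\leqslant w\}$ is convex and weakly compact. The minimax theorem, applied to $\int_D\sigma u-(v,Hu)+\delta\|v\|$, therefore gives

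$$\omega(\delta,D)=\inf_v\left\{\delta\|v\|+\int w\,(1_D-\sigma H^*v)_+\right\}. \tag{5.5}$$

Near a corner satisfying (H2) we choose real analytic coordinates $(X,Y,t')$, where $X$ and $Y$ are positive constant multiples of $f$ and $g$. We scale them so that the inverse chart is holomorphic near the closed unit polydisc and maps it into the neighbourhood in (H2), with Jacobian bounded above and below. On the real cube we may assume that $\sigma=\sigma_0$, since in the other case we change the sign of $\Phi$ below. We take $U$ inside this chart.

*The local error.* Suppose that $\omega(\delta,D_\delta)<\delta^{\theta'}$ along a sequence, for some $\theta'>2V(\xi,\eta)$. Choose $v$ for which the expression in (5.5) is less than $\delta^{\theta'}$, and let $\Phi=\kappa\delta^{-\theta'}H^*v$. For small $\kappa$ we have $|\Phi|\leqslant1/\delta$ on the polydisc and $\int(\sigma_0\Phi)_-\leqslant C$.

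Since $|D_\delta|\geqslant\mathrm e^{-CR}$ is much larger than $\delta^{\theta'}$, we have $\sigma H^*v\geqslant\frac12$ on at least half of $D_\delta$. By Fubini's theorem, some point of this half lies in a slice $t'=\text{constant}$ on which (5.1) holds, with a larger $C$. At that point $|\Phi|\geqslant\frac12\kappa\delta^{-\theta'}$.

If $\xi\eta=0$ then $\theta'>1$, which contradicts $|\Phi|\leqslant1/\delta$. Otherwise the slices give $N(\xi,\eta)\geqslant\theta'/2>V(\xi,\eta)$, which contradicts proposition 5.1(a). Theorem 3.1 is proved.

*The total error.* Let $d=2$ and $D=\Omega$. Choose $v$ for which the expression in (5.5) is at most $\omega(\delta,\Omega)+\delta$. Then $\Phi=2H^*v$ satisfies (5.1), with $R$ replaced by $\sqrt{2\log(C/\delta)}=R+o(1)$. The integrand in (5.5) exceeds $w/2$ wherever $\sigma_0\Phi<1$. Corollary 5.1 gives $\omega(\delta,\Omega)+\delta\geqslant\mathrm e^{-(2+o(1))R}$, and theorem 3.2 is proved.

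## 6. The ABMART and ABEMML algorithms

From now on $S$ is a compact cube, $h$ is continuous and positive on $S\times\Omega$, and both $E$ and its complement have positive measure. Cases (b) and (c) of proposition 2.1 are examples of such kernels. We write $x=a+w\alpha$ and, for data $y$, define

$$\beta=\frac{y-Ha}{Hw}\qquad T\alpha=\frac{H(w\alpha)}{Hw}\qquad T^*v(t)=\frac{\int h(s,t)v(s)\,\mathrm ds}{\int h(s,t)\,\mathrm ds}.$$

Exact data correspond to $\beta^*=T1_E$, whose values lie in an interval $[\varepsilon_0,1-\varepsilon_0]$ with $\varepsilon_0>0$. We fix such an interval and assume that $\beta$ also takes its values there. Truncating $\beta$ achieves this without increasing the noise.

In this notation the simultaneous algorithms of [1] take the form

$$\alpha^{k+1}=\frac{\alpha^ke_+}{Z}\qquad Z=\alpha^ke_++(1-\alpha^k)e_-. \tag{6.1}$$

For ABMART the multipliers are

$$e_+=\exp T^*\log\frac\beta{T\alpha^k}\qquad e_-=\exp T^*\log\frac{1-\beta}{1-T\alpha^k} \tag{6.2}$$

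and for ABEMML they are

$$e_+=T^*\frac\beta{T\alpha^k}\qquad e_-=T^*\frac{1-\beta}{1-T\alpha^k}. \tag{6.3}$$

We start from $\alpha^0=\frac12$ and put $x^k=a+w\alpha^k$. We say that $h$ is *analytic at* $t_0$ if it extends continuously to the product of $S$ with a complex neighbourhood of $t_0$, holomorphically in $t$.

**Theorem 6.1.** *The following statements hold for both algorithms.*

*(i) If $\|y-Hc\|\leqslant\delta$, then $\|Hx^k-Hc\|\leqslant C(\delta+k^{-1/2})$ for all $k\geqslant1$. Under (H1), the upper estimates of theorems 3.1 and 3.2 therefore apply to $x^k$, with $C(\delta+k^{-1/2})$ in place of $\delta$.*

*Now assume (H1), $d=2$ and $y=Hc$.*

*(ii) If $E$ is a curvilinear polygon with a corner at which $h$ is analytic, then*

$$\int_\Omega|x^k-c|=\exp\left(-(2+o(1))\sqrt{\log k}\right). \tag{6.4}$$

*(iii) Let $t_0$ be a simple corner at which $h$ is analytic. For any fixed choice of signs, let $t$ be the point near $t_0$ where $f_1=\pm\mathrm e^{-\xi\sqrt{\log k}}$ and $f_2=\pm\mathrm e^{-\eta\sqrt{\log k}}$. Then*

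$$|x^k(t)-c(t)|=w(t)\exp\left(-k^{\frac12\theta(\sqrt{\xi\eta})+o(1)}\right) \tag{6.5}$$

*where the $o(1)$ term tends to zero in measure on compact subsets of $\{\xi,\eta>0,\ \xi\eta<1\}$.*

## 7. Proof of the rates for ABMART and ABEMML

Let $\langle\cdot\rangle$ denote expectation for the probability measure proportional to $h(s,t)w(t)\,\mathrm ds\,\mathrm dt$. Its marginal densities are bounded above and below, and $T$ and $T^*$ are the conditional expectations given $s$ and given $t$. For functions with values in $[0,1]$ put

$$\Delta(p,q)=\left\langle p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\right\rangle.$$

We use the standard inequalities

$$2\langle(p-q)^2\rangle\leqslant\Delta(p,q)\leqslant\left\langle\frac{(p-q)^2}{q(1-q)}\right\rangle. \tag{7.1}$$

Because $h$ is positive, we also have

$$T\alpha\geqslant\kappa\langle\alpha\rangle\qquad1-T\alpha\geqslant\kappa\langle1-\alpha\rangle. \tag{7.2}$$

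Each individual iterate is bounded away from zero and one, so all the quantities below are finite.

*Noisy data.* We begin with continuous versions of the entropy inequalities of [1]. Write $\alpha=\alpha^k$ and $\alpha'=\alpha^{k+1}$. By Jensen's inequality the multipliers (6.2) do not exceed the multipliers (6.3). For both algorithms it follows that $\langle\log Z\rangle\leqslant\log\langle Z\rangle\leqslant0$, and that

$$\begin{aligned}\Delta(1_E,\alpha)-\Delta(1_E,\alpha')&=\langle1_E\log e_++(1-1_E)\log e_--\log Z\rangle\\&\geqslant\Delta(\beta^*,T\alpha)-\Delta(\beta^*,\beta).\end{aligned} \tag{7.3}$$

Each algorithm also decreases a cost function. For ABMART we use $\Delta(T\alpha',T\alpha)\leqslant\Delta(\alpha',\alpha)$ to obtain

$$\begin{aligned}\Delta(T\alpha',\beta)&\leqslant\Delta(\alpha',\alpha)-\langle\alpha'\log e_++(1-\alpha')\log e_-\rangle=-\langle\log Z\rangle\\&\leqslant-\langle\alpha\log e_++(1-\alpha)\log e_-\rangle=\Delta(T\alpha,\beta).\end{aligned}$$

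For ABEMML we use $\log(T\alpha'/T\alpha)\geqslant T(\alpha\log(\alpha'/\alpha))/T\alpha$, and the same inequality for $1-\alpha$, to obtain

$$\Delta(\beta,T\alpha)-\Delta(\beta,T\alpha')\geqslant\left\langle Z\Big(\alpha'\log\frac{\alpha'}\alpha+(1-\alpha')\log\frac{1-\alpha'}{1-\alpha}\Big)\right\rangle\geqslant0.$$

Let $r_j=\|T\alpha^j-\beta^*\|$. Since $\Delta(1_E,\alpha^0)=\log2$, summing (7.3) and using (7.1) gives

$$\sum_{j<k}r_j^2\leqslant C(1+k\delta^2). \tag{7.4}$$

So $r_j\leqslant C\varepsilon$ for some $j<k$, where $\varepsilon=\delta+k^{-1/2}$. We may assume that $\varepsilon$ is small, since (i) is otherwise trivial. Then $\langle\alpha^j\rangle=\langle T\alpha^j\rangle$ is close to $\langle\beta^*\rangle$, and (7.2) keeps $T\alpha^j$ uniformly away from zero and one. By (7.1) the cost at step $j$ is at most $C\varepsilon^2$. The cost at step $k$ is no larger, and the first inequality in (7.1) gives (i).

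*Exact data.* Now (7.4) gives $\sum_jr_j^2<\infty$. Using (7.2) again, we see that all the $T\alpha^j$ are uniformly bounded away from zero and one. Put

$$\Psi_k=\log\frac{\alpha^k}{1-\alpha^k}\qquad\text{so that}\qquad|x^k-c|=\frac w{1+\exp(\sigma\Psi_k)}. \tag{7.5}$$

Then $\Psi_0=0$, and step $j$ adds $\log e_+-\log e_-$.

On a fixed complex neighbourhood of the corner, $T^*v$ is holomorphic, $|T^*v|\leqslant C\|v\|$ and $T^*1=1$. For ABMART the $j$th increment is therefore holomorphic there and bounded by $Cr_j$. For ABEMML we have $|e_\pm-1|\leqslant Cr_j$ there, which gives the same conclusion for all large $j$. The finitely many remaining multipliers are positive at $t_0$, so their logarithms are holomorphic and bounded on a smaller neighbourhood. In both cases the Cauchy–Schwarz inequality gives $|\Psi_k|\leqslant C_1\sqrt k$ on a complex neighbourhood independent of $k$. By (7.3), moreover,

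$$\langle(\sigma\Psi_k)_-\rangle\leqslant\langle\log(1+\mathrm e^{-\sigma\Psi_k})\rangle=\Delta(1_E,\alpha^k)\leqslant\log2.$$

In the coordinates of section 5, $\Phi=\Psi_k/C_1$ therefore satisfies (5.1) with $R=\sqrt{\log k}$. By (7.5), $|x^k-c|$ is bounded below wherever $\sigma_0\Phi<1$. Corollary 5.1 gives the lower estimate in (6.4). The upper estimate follows from (i) and theorem 3.2.

For (iii), fix $\xi_0,\eta_0>0$ with $\xi_0\eta_0<1$. By (i) and (4.8), the integral of $|x^k-c|$ over $U\cap\{|f_1|\geqslant\mathrm e^{-R\xi_0},\ |f_2|\geqslant\mathrm e^{-R\eta_0}\}$ is at most $\mathrm e^{-\kappa R^2}$ for large $k$. In view of (5.2), the rectangle $(0,\xi_0)\times(0,\eta_0)$ is resolved. These rectangles cover $\{\xi\eta<1\}$, so that set is resolved.

Proposition 5.1(c) now applies along a further subsequence of any subsequence. Hence $\sigma\Psi_k=k^{V(\xi,\eta)+o(1)}$ in measure on compact subsets. The constant factors relating $X,Y$ to $f_1,f_2$ shift $(\xi,\eta)$ only by $O(1/R)$. Substitution in (7.5) gives (6.5), and theorem 6.1 is proved.

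## 8. Applications

Theorem 3.1 makes precise, for two-level objects, how the accuracy at a small hot or cold spot depends on its surroundings. Away from the surfaces $f_j=0$, a spurious spot consistent with the data has mass at most $\delta^{1-o(1)}$, so the problem is almost well-posed there. At distance $\mathrm e^{-\rho R}$ from both faces of a simple corner, under (H2), a spot of mass $\delta^{\theta(\rho)+o(1)}$ can be masked by feasible changes elsewhere. Hölder stability is lost at $\rho=1$. Formula (6.5) is the corresponding statement about speed.

Case (c) of proposition 2.1 is limited Fourier data, made positive by adding a constant as in section 2 of [1]. In limited-angle tomography the data control $\hat u$ on an open cone, so the proof of proposition 2.1 gives (H1), and the upper estimates of section 3 apply. They also apply to motion and defocus blur, regardless of zeros of the transfer function.

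## 9. Conclusions

For two-level semialgebraic objects and kernels satisfying (H1) and (H2), the function (1.1) governs the resolution that upper and lower bounds provide near a simple corner. For plane polygons it yields the exact asymptotics of the logarithm of the total error. For positive kernels on a bounded window, the simultaneous ABMART and ABEMML algorithms reach this resolution after about $\delta^{-2}$ steps and keep it at all later steps, with no penalty term or stopping rule.

The results are asymptotic, and we have not estimated the $o(1)$ terms, which may be large at practical noise levels. We have not determined the corresponding laws at cusps or at vertices in three or more dimensions, nor treated the block-iterative versions of the algorithms.
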